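# When Is the Continuous-Time Formulation of Stochastic ADMM Valid? A Dichotomy for Nonsmooth Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a smooth regularizer and a large penalty $\rho=1/\epsilon$, stochastic ADMM is modeled by a stochastic differential equation with small noise. With a nonsmooth regularizer the model formally becomes a stochastic differential inclusion. We determine when this inclusion describes the fluctuations of the algorithm along the whole trajectory. The obstruction is a static feature of the regularizer, which we call a funnel. For a semialgebraic convex regularizer without a funnel, the algorithm and the inclusion can be coupled to within $O(\epsilon^{1/2+\kappa})$ for some $\kappa>0$. No strict complementarity, strong convexity or nondegeneracy of the noise is needed. If there is a funnel and the constraint matrix is invertible, the model can mispredict the mean of standard stochastic ADMM by an amount comparable to the entire accumulated noise. The generalized lasso, overlapping group lasso, isotropic total variation and nuclear norm have no funnel. The sum of the $\ell_1$ norm and the nuclear norm has one.

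## 1 Introduction

The alternating direction method of multipliers (ADMM) is chosen mainly for its ability to handle nonsmooth regularizers. Its stochastic versions [OHTG13, Suz13] address the problem

$$
\min_{x\in\mathbb R^d}\ V(x):=f(x)+g(Ax),\qquad f(x)=\mathbb E_\xi f(x,\xi), \tag{1.1}
$$

where $f(\cdot,\xi)$ and $g$ are convex and $A\in\mathbb R^{m\times d}$. We work with the generalized stochastic ADMM (G-sADMM) of [Li24, ZYLS20]. Given i.i.d. samples $\xi_k$, it reads

$$
\begin{aligned}
x_{k+1}&=\operatorname*{argmin}_x\Big\{(1-\omega_1)f(x,\xi_{k+1})+\omega_1\langle f'(x_k,\xi_{k+1}),x\rangle+\tfrac\tau2|x-x_k|^2\\
&\qquad\qquad\quad+(1-\omega)\tfrac\rho2|Ax-z_k+u_k|^2+\omega\rho\langle Ax_k-z_k+u_k,Ax\rangle\Big\},\\
z_{k+1}&=\operatorname{prox}_{g/\rho}\big(\alpha Ax_{k+1}+(1-\alpha)z_k+u_k\big),\\
u_{k+1}&=u_k+\alpha Ax_{k+1}+(1-\alpha)z_k-z_{k+1}.
\end{aligned}\tag{1.2}
$$

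The choice $\alpha=1$, $\omega=\omega_1=\tau=0$ is the *standard* stochastic ADMM. Other choices give the relaxed, linearized and gradient-based variants.

Put $\epsilon=1/\rho$, $\tau=c\rho$ and $\widehat M=cI+(1/\alpha-\omega)A^\top A$. The continuous-time model is

$$
\widehat M\,dX_t\in-\partial V(X_t)\,dt+\sqrt\epsilon\,\sigma(X_t)\,dW_t,\qquad X_0=x_0, \tag{1.3}
$$

where $\sigma(x)$ is the square root of the covariance $\Sigma(x)$ of $f'(x,\xi)$. In [Li24] this model is derived for smooth $g$. It is also tested numerically for the $\ell_1$ norm, and its justification for nonsmooth $g$ is left open.

This paper asks for which regularizers (1.3) is correct. The noise accumulated in $n$ steps has size $\epsilon\sqrt n$, which is of order $\sqrt\epsilon$ on a fixed time interval. A model of the fluctuations must therefore have error $o(\epsilon\sqrt n)$ in a distance such as Wasserstein's. This is a different requirement from weak order one for smooth test functions, which for smooth problems still holds if the noise in (1.3) is deleted.

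## 2 Main results

Consider $g(z)=\max\{|z_1|,z_2^2\}$ near the point $(0,\sqrt r)$, with $r$ small. The subgradients $(1,0)$ and $(-1,0)$ both occur within distance $r$, and they average to zero. An iteration that bounces between the two walls $z_1=\pm z_2^2$ can therefore stall. Yet $g$ exceeds its minimum by about $r$ here, and removing this excess requires traveling much farther than $r$. We call this situation a *funnel* (Definition 3.2). Our results are the following.

1. For every convex Lipschitz $g$, the error of (1.3) is $O(\epsilon\sqrt n)$.
2. If there is no funnel, the error is $o(\epsilon\sqrt n)$, uniformly over losses and starting points. If $g$ is also semialgebraic, the error on $[0,T]$ is $O(\sqrt T\,\epsilon^{1/2+\kappa})$ for all $T\ge1$.
3. If $g$ is semialgebraic with a funnel and $A$ is invertible, the order $\epsilon\sqrt n$ is attained by the error in the mean of standard stochastic ADMM.

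### 2.1 Contributions

Statements 2 and 3 classify the semialgebraic regularizers for which (1.3) is valid when $A$ is invertible. They also show that there is no intermediate case: the relative error either decays polynomially or does not tend to zero.

The positive result assumes nothing about how the trajectory meets the nonsmooth set. The trajectory may cross, graze or slide along curved strata any number of times. The proof uses no stratification. It finds the directions in which the iterates are confined from the *law of the subgradients*, and then chooses an averaging length that separates these directions from the others.

The negative result is not specific to (1.3). It applies to any model that depends on the stepsize and the noise only through $\epsilon\Sigma$.

### 2.2 Related work

Stochastic modified equations for smooth SGD were developed in [LTE19] and carried over to ADMM in [ZYLS20, Li24]. Differential inclusions for deterministic nonsmooth ADMM appear in [YZLS19, FRV23].

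Fluctuation theorems for nonsmooth stochastic approximation mostly concern a neighborhood of the solution. The results of [DR21, DDJ24] rely on an active manifold and nondegeneracy. See [NY21] for a limit theorem involving differential inclusions, [ZHCX24] for steady states of nonsmooth contractions, and [ZMM26] for flat minima.

For polyhedral dynamics, solutions depend in a Lipschitz way on cumulative perturbations [DI91, STG20]. For polyhedral or smooth $g$, such stability estimates are sharper than ours. The main new cases here are the curved nonsmooth regularizers, and the converse.

Statement 1 follows from the usual monotonicity argument for discretized multivalued equations; compare [EKKL22]. Testing an SDE model by comparing runs with equal $\epsilon\Sigma$ is an idea from [LMA21]. A different failure of universality, in a high-dimensional limit, is found in [GJ25]. The effective drift in a funnel is related to entropic forces in narrow channels [Zwa92].

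## 3 Approximation of nonsmooth stochastic ADMM

### 3.1 Stochastic differential inclusions, approximation error, and funnels

We write $|\cdot|$ for the Euclidean or Frobenius norm. The function $g$, the matrix $A$, the parameters $\alpha,\omega,\omega_1,c$ and a constant $L$ are fixed. Constants $C$ may depend on these and on the dimensions. They never depend on $\epsilon\in(0,1]$, on $n$, on the loss or on the starting point.

**Assumption I.** The function $g:\mathbb R^m\to\mathbb R$ is convex, and $\max(1,\|A\|)\operatorname{Lip}(g)\le L$. A loss is *admissible* if every $f(\cdot,\xi)$ is convex and has a gradient that is bounded by $L$ and $L$-Lipschitz.

**Assumption II.** We have $\alpha\in(0,2)$, $\omega,\omega_1\in[0,1]$, $c\ge 0$, and

$$
M:=cI+(1-\omega)A^\top A\ \succ\ \frac{|1-\alpha|}{1+|1-\alpha|}\,A^\top A. \tag{3.1}
$$

The starting point satisfies $z_0=Ax_0$ and $\rho u_0\in\partial g(z_0)$.

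For $\alpha\ge1$, condition (3.1) says exactly that $\widehat M\succ0$. For $\alpha<1$ it is stronger.

Define $\mathsf d(x,\tilde x)^2=\mathbb E|f'(x,\xi)-f'(\tilde x,\xi)|^2$. The Araki–Yamagami inequality [AY81] states that $S\mapsto(S^*S)^{1/2}$ is $\sqrt2$-Lipschitz in the Hilbert–Schmidt norm. Applied to the operators $w\mapsto\langle f'(x,\cdot)-f'(x),w\rangle$ from $\mathbb R^d$ to $L^2$, it gives

$$
|\sigma(x)-\sigma(\tilde x)|\le\sqrt2\,\mathsf d(x,\tilde x)\le\sqrt2L|x-\tilde x|. \tag{3.2}
$$

Hence (1.3) has a unique strong solution [Cép98]. Since $g$ is Lipschitz, the element of $\partial V(X_t)$ in the drift has the form $f'(X_t)+A^\top\Lambda_t$ with $\Lambda_t\in\partial g(AX_t)$.

**Definition 3.1 (Validity).** Let

$$
\operatorname{err}(\epsilon,n)=\sup\ \inf\ \mathbb E\max_{k\le n}|x_k-X_{k\epsilon}|.
$$

The supremum is over admissible losses and starting points. The infimum is over couplings of (1.2) and (1.3). The model is *valid* if $\operatorname{err}(\epsilon,n)=o(\epsilon\sqrt n)$ as $\min(n,1/\epsilon)\to\infty$.

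Let $\partial^rg(z)=\operatorname{conv}\bigcup_{|z'-z|\le r}\partial g(z')$ be Goldstein's subdifferential [Gol77]. It is a compact convex set. Put $g_\lambda=g-\langle\lambda,\cdot\rangle$.

**Definition 3.2 (Funnel).** For $s>0$ let

$$
\delta(s)=\sup\ \frac1r\Big[\min_{|x'-x|\le r/s}g_\lambda(Ax')-\inf_{x'\in\mathbb R^d}g_\lambda(Ax')\Big], \tag{3.3}
$$

where the supremum is over $0<r\le s$, $x\in\mathbb R^d$ and $\lambda\in\partial^rg(Ax)$. The pair $(g,A)$ *has a funnel* if $\delta(0+)>0$.

The function $\delta$ is nondecreasing and at most $2L$. Absence of a funnel means that a point which is stationary at resolution $r$ lies within a large multiple of $r$ of a point which is optimal up to a small multiple of $r$.

We use two further published tools.

* **Gaussian coupling** [Zha18, Theorem 1.1]. Let $S$ be a sum of $\ell$ i.i.d. centered vectors in $\mathbb R^d$ of norm at most $\beta$. Its Wasserstein-2 distance to the centered Gaussian with the same covariance is at most $5\sqrt d\,\beta(1+\log\ell)$.
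* **Semialgebraic geometry** [BCR98]. Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. A positive semialgebraic function of $s$ is asymptotic to a constant times a power of $s$ as $s\downarrow0$.

### 3.2 Main results

**Theorem 3.1 (Validity without funnels).** Under Assumptions I and II:

1. $\operatorname{err}(\epsilon,n)\le C\epsilon\sqrt n$.
2. If $(g,A)$ has no funnel, the model is valid.
3. If in addition $g$ is semialgebraic, there is $\kappa>0$ such that for all $\epsilon$ and $n$,
$$
\operatorname{err}(\epsilon,n)\le C\epsilon\sqrt n\,\big(n^{-\kappa}+\epsilon^{\kappa}\big).
$$

**Theorem 3.2 (Failure in a funnel).** Let $g$ satisfy Assumption I and be semialgebraic, let $A$ be invertible, and suppose that $(g,A)$ has a funnel. Then there are $c_0>0$, $\epsilon_j\to0$, $n_j\to\infty$, admissible linear losses and starting points for which standard stochastic ADMM satisfies

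$$
|\mathbb Ex_{n_j}-\mathbb EX_{n_j\epsilon_j}|\ge c_0\,\epsilon_j\sqrt{n_j}.
$$

**Corollary 3.3 (Dichotomy).** Let $g$ satisfy Assumption I and be semialgebraic, and let $A$ be invertible. The following are equivalent:

* $(g,A)$ has no funnel.
* The model is valid for standard stochastic ADMM.
* The model is valid, with a polynomial rate, for every variant satisfying Assumption II.

The corollary follows at once from the two theorems.

**Remark 3.1.** Let $\bar x_t$ solve (1.3) without noise, and fix $T$. In the setting of Theorem 3.1(3), every 1-Lipschitz functional of the path $\epsilon^{-1/2}(x_k-\bar x_{k\epsilon})_{k\le T/\epsilon}$ has the expectation predicted by (1.3), up to $O(\epsilon^\kappa)$.

**Remark 3.2.** The proof of Theorem 3.1 uses the algorithm only through the conclusion of Lemma 4.1. It therefore also covers the stochastic subgradient method and, with $A=I$, proximal SGD.

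## 4 Proofs of the main theorems

### 4.1 Reduction and the general bound

Put $\lambda_k=\rho u_k$ and $G_{k+1}=\omega_1f'(x_k,\xi_{k+1})+(1-\omega_1)f'(x_{k+1},\xi_{k+1})$. The last two lines of (1.2) give $\lambda_k\in\partial g(z_k)$. Both $\lambda_k$ and $G_{k+1}$ are bounded by $L$.

**Lemma 4.1.** There is an adapted sequence $\hat x_k$ with $\hat x_0=x_0$ such that

$$
\widehat M(\hat x_{k+1}-\hat x_k)=-\epsilon\,(G_{k+1}+A^\top\lambda_k),\qquad
|\hat x_k-x_k|+|x_{k+1}-x_k|+|Ax_k-z_k|\le C\epsilon .
$$

*Proof.* With $e_k=Ax_k-z_k$, the scheme gives

$$
\begin{aligned}
M(x_{k+1}-x_k)&=-\epsilon(G_{k+1}+A^\top\lambda_k)-A^\top e_k,\\
\epsilon(\lambda_{k+1}-\lambda_k)&=e_{k+1}-(1-\alpha)\big(e_k+A(x_{k+1}-x_k)\big).
\end{aligned}
$$

Thus $e_{k+1}=(1-\alpha)(I-AM^{-1}A^\top)e_k+O(\epsilon)$. The matrix here is symmetric, and by (3.1) its norm is less than one. So $e_k$ and $x_{k+1}-x_k$ are $O(\epsilon)$.

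The second identity can be rewritten as

$$
\alpha e_k=\epsilon(\lambda_{k+1}-\lambda_k)-(e_{k+1}-e_k)+(1-\alpha)A(x_{k+1}-x_k).
$$

Insert this in the first identity and take $\hat x_k=x_k+\alpha^{-1}\widehat M^{-1}A^\top\big(\epsilon(\lambda_k-\lambda_0)-e_k\big)$. ∎

After the substitution $x\mapsto\widehat M^{1/2}x$ we may assume $\widehat M=I$ in Lemma 4.1 and in (1.3). This changes the bounds in Assumption I and (3.2) by constant factors. It replaces $\delta(s)$ by a function bounded by $\delta(Cs)$.

We now measure lengths in units of $\epsilon$. Define

$$
U(y)=V(\epsilon y)/\epsilon,\qquad \gamma(y,p)=U(y)+U^*(p)-\langle p,y\rangle\ge0 .
$$

Then $\gamma(y,p)\le\eta$ means that $p$ is an $\epsilon\eta$-subgradient of $V$ at $\epsilon y$. The gap $\gamma$ is convex in $p$ and, where finite, $C$-Lipschitz in $y$. It satisfies

$$
\langle p-\tilde p,y-\tilde y\rangle=\gamma(y,\tilde p)+\gamma(\tilde y,p)-\gamma(y,p)-\gamma(\tilde y,\tilde p). \tag{4.1}
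$$

We use two elementary facts.

* **(A1)** Every $\lambda\in\partial^rg(z)$ is a $2Lr$-subgradient of $g$ at $z$.
* **(A2)** If $|x(\xi)-x|\le r$ for all $\xi$, then $\mathbb Ef'(x(\xi),\xi)$ is a $Cr^2$-subgradient of $f$ at $x$.

Both follow by averaging subgradient inequalities.

Let $y_k=\hat x_k/\epsilon$ and $y_k'=X_{k\epsilon}/\epsilon$. Write $\mathbb E_k$ for expectation given the past up to step $k$. Both sequences have the form

$$
y_{k+1}=y_k-p_k-\zeta_{k+1},\quad |p_k|\le C,\quad \mathbb E_k\zeta_{k+1}=0,\quad \mathbb E_k\big[|\zeta_{k+1}|^4+\gamma(y_k,p_k)^2\big]\le C. \tag{4.2}
$$

For the algorithm, take $p_k=\mathbb E_kG_{k+1}+A^\top\lambda_k$ and use (A1) and (A2). For the model, let $p_k'$ be the average of $f'(X_t)+A^\top\Lambda_t$ over $[k\epsilon,(k+1)\epsilon]$. Then $\gamma(y_k',p_k')$ is at most $C$ times the oscillation of $X/\epsilon$ on that interval, and this oscillation has bounded conditional moments. We do not require $p_k$ to be known at time $k$.

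**Lemma 4.2.** Let $y$ and $\tilde y$ be independent sequences of the form (4.2), with deterministic starting points. Then

$$
\mathbb E|y_\ell-\tilde y_\ell|^2\le|y_0-\tilde y_0|^2+C\ell,\qquad \mathbb E|y_\ell-\mathbb Ey_\ell|^4\le C\ell^2. \tag{4.3}
$$

If $y_0=\tilde y_0$, then for every shift $i\ge0$,

$$
\sum_{k<n}\mathbb E\big[\gamma(y_k,\tilde p_{k+i})+\gamma(\tilde y_{k+i},p_k)\big]\le C(n+i^2). \tag{4.4}
$$

*Proof.* Put $D_k=y_k-\tilde y_{k+i}$. By (4.1),

$$
|D_{k+1}|^2+2\gamma(y_k,\tilde p_{k+i})+2\gamma(\tilde y_{k+i},p_k)=|D_k|^2-2\langle D_k,\zeta_{k+1}-\tilde\zeta_{k+i+1}\rangle+a_k,
$$

where $a_k=2\gamma(y_k,p_k)+2\gamma(\tilde y_{k+i},\tilde p_{k+i})+|D_{k+1}-D_k|^2$ has bounded conditional second moment. Taking expectations and summing gives (4.4), since $\mathbb E|D_0|^2\le Ci^2$. With $i=0$ it gives the first part of (4.3).

Now drop the two gaps on the left and square. This gives $\mathbb E|D_{k+1}|^4\le\mathbb E|D_k|^4+C\,\mathbb E|D_k|^2+C$. Apply it with $i=0$ and $\tilde y$ an independent copy of $y$. Jensen's inequality then gives the second part of (4.3). ∎

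We also need a maximal inequality. If $D_0=0$ and $\mathbb E_k|D_{k+1}|^2\le|D_k|^2+B_k$ with adapted $B_k\ge0$, then

$$
\mathbb E\max_k|D_k|\le2\Big(\mathbb E\sum_kB_k\Big)^{1/2}. \tag{4.5}
$$

Indeed, stopping when $|D_k|$ first reaches $t$ gives $\mathbb P(\max|D_k|\ge t)\le t^{-2}\,\mathbb E\sum B_k$, and we integrate in $t$.

Taking the algorithm and the model independent, (4.3) and (4.5) prove **Theorem 3.1(1)**.

### 4.2 Windows and confined directions

From now until Section 4.4, assume $\delta(0+)=0$.

**Scales.** Fix $C_0\ge1$ with the following two properties, for all $k$ and $\ell\ge1$.

* $|z_j-A\hat x_k|\le C_0\ell\epsilon$ for $k\le j\le k+\ell$.
* $|AX_t-AX_{k\epsilon}|\le C_0\ell\epsilon$ on $[k\epsilon,(k+\ell)\epsilon]$, whenever the martingale part of $X/\epsilon$ stays within $\ell$ of its initial value on that interval.

For each $\ell$ choose $s(\ell)\in(0,1]$ with $\delta(s(\ell))\le\ell^{-2}$, and put $R(\ell)=C_0\ell/s(\ell)$. Given a large integer $\ell_0$, define

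$$
\ell_{j+1}=\big\lceil(\ell_jR(\ell_j))^4\big\rceil\quad(0\le j\le d),\qquad N=\ell_{d+1}.
$$

We will prove that

$$
\min(n,1/\epsilon)\ge N^2\quad\Longrightarrow\quad \operatorname{err}(\epsilon,n)\le C\ell_0^{-1/12}\,\epsilon\sqrt n, \tag{4.6}
$$

with $C$ independent of $\ell_0$. We may increase $n$ so that $N$ divides it.

**Windows.** Split $\{0,\dots,n-1\}$ into windows $I$ of $N$ consecutive steps. For each window define

$$
\nu_I=\frac1{2N}\sum_{j\in I}\big(\operatorname{Law}(p_j)+\operatorname{Law}(p_j')\big),\qquad
v_I=\int p\,d\nu_I,\qquad
\Gamma_I(y)=\int\gamma(y,p)\,d\nu_I(p),
$$

$$
H_I=1+\frac1N\sum_{k\in I}\mathbb E\big[\Gamma_I(y_k)+\Gamma_I(y_k')\big].
$$

These objects are deterministic and do not depend on how the two processes are coupled. Apply (4.4) to independent copies of the two processes, and sum over shifts less than $N$. Since $N^2\le n$, this gives

$$
\sum_INH_I\le Cn. \tag{4.7}
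$$

Fix a window and drop the index $I$. Consider the seminorm

$$
\|w\|_\nu=\int|\langle p-v,w\rangle|\,d\nu(p).
$$

By John's ellipsoid theorem, there are orthonormal coordinates and numbers $s_1,\dots,s_d\ge0$ with

$$
\Big(\sum s_i^2w_i^2\Big)^{1/2}\le\|w\|_\nu\le\sqrt d\,\Big(\sum s_i^2w_i^2\Big)^{1/2}.
$$

The $d+1$ intervals $\big(1/(\ell_jR(\ell_j)),\,\ell_j^{-1/4}\big)$, $0\le j\le d$, are disjoint. One of them therefore contains no $s_i$. Let $\ell$ be the corresponding $\ell_j$, and let $R=R(\ell)$.

Let $P$ be the projection onto the coordinates with $s_i\ge\ell^{-1/4}$, and let $Q$ be the complementary projection. Finally, define the local gap

$$
\gamma_R(y,p)=\max_{|w|\le R}\big[\langle p,w\rangle-U(y+w)+U(y)\big].
$$

It satisfies $0\le\gamma_R\le\gamma$, and it is convex and $R$-Lipschitz in $p$.

**Lemma 4.3.** For all $y$ and $\tilde y$,

$$
|P(y-\tilde y)|\le2\ell^{1/4}\big(\Gamma(y)+\Gamma(\tilde y)\big),\qquad \int|Q(p-v)|\,d\nu\le\frac C{\ell R}, \tag{4.8}
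$$

$$
\mathsf d(\epsilon y,\epsilon\tilde y)^2\le C\epsilon\big(\Gamma(y)+\Gamma(\tilde y)\big). \tag{4.9}
$$

If $|P(p-v)|\le\frac12\ell^{-1/4}$, then

$$
|\gamma_R(y,p)-\gamma_R(y,v)|\le4\ell^{1/4}\,\Gamma(y)\,|P(p-v)|+R\,|Q(p-v)|. \tag{4.10}
$$

In words, positions are confined in the range of $P$, and subgradients are nearly constant in the range of $Q$.

*Proof.* We have

$$
\langle p-v,y-\tilde y\rangle=[\gamma(\tilde y,p)-\Gamma(\tilde y)]-[\gamma(y,p)-\Gamma(y)].
$$

Hence $\|y-\tilde y\|_\nu\le2\Gamma(y)+2\Gamma(\tilde y)$, which gives the first part of (4.8). The second part holds because each coordinate vector in the range of $Q$ has seminorm at most $\sqrt d/(\ell R)$.

For (4.9), recall that a convex function $\varphi$ with $L$-Lipschitz gradient satisfies

$$
|\varphi'(x)-\varphi'(\tilde x)|^2\le4L\big[\varphi(x)+\varphi(\tilde x)-2\varphi(\tfrac{x+\tilde x}2)\big].
$$

Apply this to $f(\cdot,\xi)$, average over $\xi$, and add the nonnegative bracket of $g\circ A$. Since $\Gamma\ge0$ and $\Gamma-U$ is affine, the resulting bracket is at most $\epsilon(\Gamma(y)+\Gamma(\tilde y))$.

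For (4.10), let $q=Pq$ with $|q|\le\frac12\ell^{-1/4}$. Then $\langle q,w\rangle\le\frac12\|w\|_\nu$ for all $w$. By the Hahn–Banach theorem, $q=\int\theta(p)(p-v)\,d\nu$ for some function with $|\theta|\le\frac12$. Put $\bar\theta=\int\theta\,d\nu$. Then

$$
v+q=\int p\,(1+\theta(p)-\bar\theta)\,d\nu(p),
$$

and the weight is a probability density bounded by 2. By convexity, $0\le\gamma_R(y,v+q)\le\gamma(y,v+q)\le2\Gamma(y)$.

A convex function with values in $[0,B]$ on a ball of radius $a$ differs at $q$ from its value at the center by at most $B|q|/a$. This bounds the effect of $P(p-v)$. The Lipschitz property of $\gamma_R$ bounds the effect of $Q(p-v)$. ∎

### 4.3 The coupling and the estimate on one block

**Blocks.** In each window choose a residue class modulo $\ell$ on which the sum of $\mathbb E[\Gamma(y_k)+\Gamma(y_k')]$ is at most $NH/\ell$. The intervals $[k,k+\ell)$ between consecutive members of this class are the *blocks*. At most $2\ell$ steps of the window are left over.

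On a block, let $\Delta y$ be the increment of $y$, let $\bar p$ be the average of the $p_j$, and let $S$ be the sum of the $\zeta_{j+1}$. Thus $\Delta y=-\ell\bar p-S$. Define $\Delta y'$, $\bar p'$ and $S'$ in the same way.

Writing $2Nv=\sum_{j\in I}\mathbb E(p_j+p_j')$ and applying (4.8) to each block gives

$$
|Pv|\le C\ell/N+C\ell^{-3/4}H\le C\ell^{-3/4}H. \tag{4.11}
$$

**Coupling.** Choose a deterministic point $x^\circ$ with $\Gamma(x^\circ/\epsilon)\le H$. On each block consider

$$
S^\circ=\sum_{j=k}^{k+\ell-1}\big[f'(x^\circ,\xi_{j+1})-f'(x^\circ)\big],\qquad
S'^\circ=-\epsilon^{-1/2}\sigma(x^\circ)\big(W_{(k+\ell)\epsilon}-W_{k\epsilon}\big).
$$

By the Gaussian coupling theorem, we can couple the samples and the Brownian increments of the block so that $\mathbb E|S^\circ-S'^\circ|\le C\log\ell$. On leftover steps, take samples and Brownian increments independent. Make these choices independently for different blocks and leftover steps.

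This defines a coupling of (1.2) and (1.3). Given both pasts at the start of a block, each process continues with its own law.

By (3.2), (4.9) and the martingale isometries,

$$
\sum_{\text{blocks}}\mathbb E\big[|S-S^\circ|^2+|S'-S'^\circ|^2\big]\le C\epsilon NH .
$$

Since $\ell\epsilon\le1$, it follows that $\sum_{\text{blocks}}\ell\,\mathbb E|S-S'|\le CNH\log\ell$.

For the block starting at $k$, collect the error terms in

$$
\begin{aligned}
\Xi=H+\mathbb E_k\Big[&\Gamma(y_k)+\Gamma(y_k')+\Gamma(y_{k+\ell})+\Gamma(y_{k+\ell}')\\
&+\ell R\,|Q(\bar p-v)|+\ell R\,|Q(\bar p'-v)|+\ell^{-1/4}|S-S'|\Big].
\end{aligned}
$$

Then $\Xi\ge1$. By the choice of the residue class, by (4.8) and by the noise estimate, in each window

$$
\sum_{\text{blocks}}\ell\,\mathbb E\,\Xi\le CNH. \tag{4.12}
$$

**Lemma 4.4.** Let $D_k=y_k-y_k'$. On every block,

$$
\mathbb E_k|D_{k+\ell}|^2\le|D_k|^2+C\ell^{5/6}\,\Xi .
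$$

*Proof.* *Step 1: large $\Xi$.* If the two processes continued independently, (4.3) would bound the increase by $C\ell$. Changing the coupling changes only their conditional covariance, which is $O(\ell)$ by (4.3). So the increase is always at most $C\ell$. This proves the lemma when $\Xi>\ell^{1/4}$.

Assume from now on that $\Xi\le\ell^{1/4}$. Put $b=\mathbb E_k\bar p$, $b'=\mathbb E_k\bar p'$ and $\Delta D=\Delta y-\Delta y'$. Then

$$
\mathbb E_k|D_{k+\ell}|^2-|D_k|^2=-2\ell\langle b-b',D_k\rangle+\mathbb E_k|\Delta D|^2. \tag{4.13}
$$

*Step 2: the last term.* We bound $P\Delta D$ by (4.8), and we have $Q\Delta D=-\ell Q(\bar p-\bar p')-Q(S-S')$. Hence $\mathbb E_k|\Delta D|\le C\ell^{1/4}\Xi$.

By (4.3), the centered conditional fourth moment of $\Delta D$ is at most $C\ell^2$. Apply $\mathbb E|Z|^2\le(\mathbb E|Z|)^{2/3}(\mathbb E|Z|^4)^{1/3}$ to $Z=\Delta D-\mathbb E_k\Delta D$. This gives

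$$
\mathbb E_k|\Delta D|^2\le C\ell^{1/2}\Xi^2+C\ell^{5/6}\Xi^{2/3}\le C\ell^{5/6}\Xi .
$$

*Step 3: the gaps are local.* This is the only step that uses the absence of funnels.

Let $r=C_0\ell\epsilon$, so that $r/s(\ell)=R\epsilon$. The condition $1/\epsilon\ge N^2$ gives $r\le s(\ell)$ and $R^2\epsilon\le1/\ell$.

We have $b=q+A^\top\lambda$, where $\lambda\in\partial^rg(A\hat x_k)$ and $q$ is the conditional mean of the block average of the $G_{j+1}$. By (3.3) there is $\tilde y$ with $|\tilde y-y_k|\le R$ such that $A^\top\lambda$ is an $\ell^{-2}r$-subgradient of $g\circ A$ at $\epsilon\tilde y$. By (A2), $q$ is a $CR^2\epsilon^2$-subgradient of $f$ at the same point. Therefore $\gamma(\tilde y,b)\le C/\ell$, and

$$
\gamma(y_k,b)=\gamma(\tilde y,b)+\big[\langle b,\tilde y-y_k\rangle-U(\tilde y)+U(y_k)\big]\le\gamma_R(y_k,b)+C/\ell. \tag{4.14}
$$

For the model we first discard a rare event. Let $J$ be the largest displacement of the martingale part of $X/\epsilon$ during the block, so that $\mathbb E_kJ^4\le C\ell^2$. Then

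$$
\mathbb P_k(J>\ell)\le C\ell^{-2},\qquad \mathbb E_k[J\,;J>\ell]\le C/\ell,\qquad \gamma(y_k',\bar p')\le C(\ell+J).
$$

Put $b''=\mathbb E_k[\bar p'\mid J\le\ell]$. The argument for (4.14) applies to $b''$. By convexity of $\gamma$,

$$
\gamma(y_k',b')\le\gamma(y_k',b'')+C/\ell\le\gamma_R(y_k',b'')+C/\ell. \tag{4.15}
$$

*Step 4: the first term.* Combining (4.1), (4.14), (4.15) and $\gamma\ge\gamma_R$ gives

$$
-\langle b-b',D_k\rangle\le\big[\gamma_R(y_k,b)-\gamma_R(y_k,b')\big]+\big[\gamma_R(y_k',b'')-\gamma_R(y_k',b)\big]+C/\ell .
$$

We have $\ell b=-\mathbb E_k\Delta y$, $\ell b'=-\mathbb E_k\Delta y'$ and $|b''-b'|\le C\ell^{-2}$. Also $\mathbb P_k(J\le\ell)\ge\frac12$. By (4.8), (4.11) and the definition of $\Xi$, each $p\in\{b,b',b''\}$ satisfies

$$
|P(p-v)|\le C\ell^{-3/4}\Xi,\qquad |Q(p-v)|\le\frac{2\Xi}{\ell R}.
$$

Since $\Xi\le\ell^{1/4}$ and $\ell_0$ is large, (4.10) applies. Each bracket is therefore at most $C\ell^{-1/2}\Xi^2\le C\ell^{-1/4}\Xi$. Inserting this and Step 2 in (4.13) proves the lemma. ∎

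### 4.4 Proof of Theorem 3.1(2) and (3)

Observe $D$ at the endpoints of the blocks and leftover steps. A leftover step increases $|D|^2$ by at most $C$ in conditional mean, and there are at most $2n\ell_d/N\le2n/\ell_0$ such steps.

By Lemma 4.4, (4.12) and (4.7), the bounds on the conditional increases have total expectation at most $Cn\ell_0^{-1/6}$. By (4.5), the expected maximum of $|D|$ over the endpoints is at most $C\sqrt n\,\ell_0^{-1/12}$.

Within a block the processes move by at most $C\ell_d+J$. Moreover $\mathbb E\max J\le(\sum\mathbb EJ^4)^{1/4}\le C(n\ell_d)^{1/4}$. Both contributions are at most $C\sqrt n\,\ell_0^{-1/12}$, because $n\ge\ell_d^4$. Multiplying by $\epsilon$ and using Lemma 4.1 proves (4.6). Since $\ell_0$ is arbitrary, part (2) follows.

If $g$ is semialgebraic, then so is $\delta$; Carathéodory's theorem takes care of the convex hull. Hence $\delta(s)\le Cs^a$ for small $s$ and some $a>0$. We can then choose $R(\ell)$ polynomial in $\ell$, so that $N$ is bounded by a power of $\ell_0$. Taking $\ell_0$ to be a small power of $\min(n,1/\epsilon)$ in (4.6) gives part (3). Bounded values of $\min(n,1/\epsilon)$ are covered by part (1). ∎

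### 4.5 Proof of Theorem 3.2

We return to the original coordinates. Let $A$ be invertible, and take $f(x,\xi)=-\langle\xi,Ax\rangle$ with $|\xi|\le\operatorname{Lip}(g)$. This loss is admissible. Standard stochastic ADMM becomes

$$
z_{k+1}=\operatorname{prox}_{\epsilon g}(z_k+\epsilon\xi_{k+1})=\operatorname{prox}_{\epsilon g_{\xi_{k+1}}}(z_k),\qquad |Ax_k-z_k|\le C\epsilon. \tag{4.16}
$$

Given the starting point, the law of the model depends only on $\mathbb E\xi$ and $\epsilon\operatorname{Cov}(\xi)$.

**Proposition 4.5.** Fix $\eta>0$, and let $g$ satisfy Assumption I. Let $\lambda\in\partial^rg(z_0)$, and put $\mu(R)=\min_{|z-z_0|\le R}g_\lambda(z)$. Suppose that

$$
\mu(R)-\mu(2R)\ge\eta r,
$$

with $r$ and $r/R$ sufficiently small. Then there are a linear loss, a stepsize $\epsilon\asymp r$ and a number of steps $n\asymp(R/r)^2$ such that the run from $z_0$ satisfies $|\mathbb Ex_n-\mathbb EX_{n\epsilon}|\gtrsim R$. The implied constants depend only on $\eta$, $L$ and $A$.

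*Proof.* Write $\lambda=\sum_i\pi_i\lambda^i$ as a convex combination, with $\lambda^i\in\partial g(w^i)$ and $|w^i-z_0|\le r$. Then $w^i$ minimizes $g_{\lambda^i}$, and

$$
g_\lambda(z_0)-\inf g_\lambda\ \le\ g_\lambda(z_0)-\sum_i\pi_i\min g_{\lambda^i}\ \le\ 2Lr. \tag{4.17}
$$

Let $K$ be a large integer, depending only on $\eta$ and $L$. Let $t$ be a multiple of $K^2r$ between $3R^2/(\eta r)$ and $4R^2/(\eta r)$. We compare two runs up to time $t$.

*The first run stalls.* Take $\epsilon=Kr$, and let $\xi=\lambda^i$ with probability $\pi_i$. The map $T=\operatorname{prox}_{\epsilon g_{\lambda^i}}$ is firmly nonexpansive and fixes $w^i$. Hence

$$
|Tz-z_0|^2-|z-z_0|^2\le-|Tz-z|^2+2\langle Tz-z,w^i-z_0\rangle\le|w^i-z_0|^2. \tag{4.18}
$$

After $n=t/\epsilon$ steps we have $|z_n-z_0|^2\le nr^2=rt/K$. For large $K$, this gives $|z_n-z_0|\le R/4$.

*The second run descends.* Take $\epsilon=K^2r$ and $n=t/\epsilon$. With probability $1/K$ the step is *active*, and $\xi$ is drawn as in the first run. Otherwise the step is *idle*, and $\xi=\lambda$. Both $\mathbb E\xi$ and $\epsilon\operatorname{Cov}(\xi)$ are the same as in the first run.

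Let $\bar z_j$ be the proximal point sequence for $g_\lambda$ with stepsize $\epsilon$, started at $z_0$. Let $j(k)$ be the number of idle steps among the first $k$.

An idle step does not increase $|z_k-\bar z_{j(k)}|$. At an active step,

$$
|Tz-\bar z|^2\le|z-\bar z|^2+2\epsilon\big(g_{\lambda^i}(\bar z)-\min g_{\lambda^i}\big).
$$

Since $g_\lambda(\bar z_j)\le g_\lambda(z_0)$, the mean increase is at most $4Lr\epsilon$ by (4.17). Thus $\mathbb E|z_n-\bar z_{j(n)}|^2\le4Lrt/K$.

Also $\sum_j|\bar z_{j+1}-\bar z_j|^2\le\epsilon\,(g_\lambda(z_0)-\inf g_\lambda)\le2Lr\epsilon$. By Cauchy–Schwarz,

$$
\mathbb E|\bar z_n-\bar z_{j(n)}|^2\le2Lr\epsilon\,\mathbb E[n-j(n)]=2Lrt/K.
$$

For large $K$ we conclude that $\mathbb E|z_n-\bar z_n|\le R/4$.

The proximal point bound $g_\lambda(\bar z_n)\le g_\lambda(z)+|z-z_0|^2/(2t)$ holds for all $z$ [Gül91]. It gives $g_\lambda(\bar z_n)\le\mu(2R)+2R^2/t<\mu(R)$. Therefore $|\bar z_n-z_0|>R$.

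*Conclusion.* The means of the two runs at time $t$ are at least $R/2$ apart, and the runs have the same model. One of the means therefore differs from $\mathbb E[AX_t]$ by at least $R/4$. By (4.16), passing from $z_n$ to $Ax_n$ costs only $O(r)$. ∎

It remains to show that a semialgebraic funnel releases a fixed part of its excess on a single dyadic scale.

Since $A$ is invertible, $(g,I)$ also has a funnel. So there are $\eta_0>0$ and a semialgebraic selection $s\mapsto(r_s,z_s,\lambda_s,R_s)$ with

$$
r_s\le s,\qquad \lambda_s\in\partial^{r_s}g(z_s),\qquad \mu_s(r_s/s)-\mu_s(R_s)\ge\eta_0r_s .
$$

Here $\mu_s$ is the function $\mu$ associated with $z_s$ and $\lambda_s$.

The ratio $R_s/r_s$ grows at most polynomially in $1/s$. There are thus only $O(\log(1/s))$ dyadic scales between $r_s/s$ and $R_s$, and

$$
\theta(s):=\sup_{R\ge r_s/s}\frac{\mu_s(R)-\mu_s(2R)}{r_s}\ \gtrsim\ \frac1{\log(1/s)} .
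$$

The function $\theta$ is semialgebraic, so it could tend to zero only at a polynomial rate. Hence it is bounded below by a positive constant.

Proposition 4.5 now applies with a fixed $\eta$, with $r\to0$ and with $R/r\to\infty$. Since $R\asymp\epsilon\sqrt n$, Theorem 3.2 follows. ∎

## 5 Examples

### 5.1 A toy example

The failure in Theorem 3.2 can occur for a fixed loss, starting point and horizon. Let $A=I$ and

$$
g(z)=\max\{|z_1|,\phi(z_2)\},
$$

where $\phi(s)=\max(s,0)^2$ for $s\le1$ and $\phi(s)=2s-1$ for $s\ge1$. Start (4.16) at $0$ and run it to time $1$, with $1/(2\epsilon)$ an integer. Fix a small $\theta>0$. In each run below, $S_k$ is the stepsize times the sum of the second coordinates of $\xi_1,\dots,\xi_k$.

*First run.* The stepsize is $\epsilon$, and $\xi=(\pm1,\pm\theta)$ with independent fair signs. The point $(\pm\phi(s),s)$ minimizes $g(z)\mp z_1$ for every $s$. Applying (4.18) with the moving center $(0,S_k)$ gives

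$$
\mathbb E|z_n-(0,S_n)|^2\le\sum_k\mathbb ES_k^4\le3\theta^4\epsilon .
$$

Hence $|\mathbb Ez_{n,2}|\le2\theta^2\sqrt\epsilon$.

*Second run.* The stepsize is $2\epsilon$. With probability $\frac12$ the vector $\xi$ is drawn as before, and otherwise the step is idle with $\xi=0$. The model is the same as in the first run. We have $z_{k,2}=S_k-\Pi_k$, where $\Pi_0=0$ and $\Pi_k$ is nondecreasing.

Put $a=\theta\sqrt\epsilon$. By Donsker's theorem and the law of large numbers, the following three conditions hold together with probability at least $c_1>0$ for small $\epsilon$, where $c_1$ does not depend on $\theta$:

* $S\le3a$ on $[0,1]$;
* $S\ge2a$ on $[\frac12,1]$;
* idle steps occupy a time of at least $\frac15$ within $[\frac12,1]$.

Work on this event. The coordinate $|z_{k,1}|$ can increase only at a step that ends with $|z_1|\le\phi(z_2)$. So it never exceeds $9a^2$.

At an idle step, the subgradient $p$ used by the proximal map therefore has $|p_1|\le9\theta^2\le\frac12$. If the step ends with $z_2>0$, then $p_2=(1-|p_1|)\phi'(z_2)\ge z_2$.

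Either $\Pi_n\ge a$, or $z_2\ge a$ throughout $[\frac12,1]$ and so $\Pi_n\ge a/5$. Consequently $\mathbb Ez_{n,2}\le-c_1\theta\sqrt\epsilon/5$.

For small fixed $\theta$, the two means differ by a multiple of $\sqrt\epsilon$. For one of these two fixed losses, the weak error with test function $\varphi(x)=x_2$ is therefore not $o(\sqrt\epsilon)$. In particular, the order-one theorem of [Li24] does not extend to all convex $g$.

### 5.2 Generalized lasso, group norms and matrix norms

**Proposition 5.1.** The pair $(g,A)$ has no funnel in each of the following cases.

1. $A$ is arbitrary, and $g$ is a finite sum of terms of three kinds: maxima of finitely many affine functions; functions $\|Bz-b\|$, where the norm is differentiable away from zero; and convex Lipschitz functions with uniformly continuous gradient.
2. $A$ maps onto a space of matrices, and $g(Z)=\sum_iw_i\,s_i(Z)$, where $s_1(Z)\ge s_2(Z)\ge\dots$ are the singular values and $w_1\ge w_2\ge\dots\ge0$.

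Case 1 includes the generalized lasso, overlapping and sparse group lasso, and isotropic total variation. Case 2 includes the nuclear, spectral and Ky Fan norms. These examples are semialgebraic, so Theorem 3.1(3) applies to all of them.

*Proof.* Suppose there is a funnel. Choose $s_j\to0$ and $r_j,x_j,\lambda_j$ in (3.3) for which the quotient is at least $\eta>0$. Along a subsequence, the functions

$$
g_j(w)=\frac{g(Ax_j+r_jw)-g(Ax_j)}{r_j}
$$

converge locally uniformly to a convex function $g_\infty$. We claim that for some $a\in\mathbb R^d$, the function $g_\infty(Aa+\cdot)-g_\infty(Aa)$ is positively homogeneous.

Granting the claim, Euler's identity gives $g_\infty(Aa)=g_\infty(w)+\langle\lambda,Aa-w\rangle$ whenever $\lambda\in\partial g_\infty(w)$. By compactness, all subgradients of $g_j$ on the unit ball are then $o(1)$-subgradients of $g_j$ at $Aa$. So are their convex combinations. Thus $x_j+r_ja$ minimizes $g_{\lambda_j}\circ A$ up to $o(r_j)$. Since $|a|\le1/s_j$ eventually, this is a contradiction.

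*The claim in case 1.* List the affine maps $\psi(x)=BAx-b$ from the norm terms, together with the differences of any two affine pieces of a maximum, composed with $A$. Along a subsequence, each $\psi(x_j)/r_j$ either converges or tends to infinity in norm.

Stack the convergent ones into an affine map $\Psi$. Since $\Psi(x_j)\to0$, the range of $\Psi$ is a linear subspace, equal to the range of its linear part $\Psi_0$. Choose $a$ with $\Psi_0a=-\lim\Psi(x_j)/r_j$.

After recentering at $Aa$, each term of $g_\infty$ is, up to a constant, a maximum of linear functions, a function $\|Bw\|$, or a linear function. This proves the claim.

*The claim in case 2.* Since $A$ is onto, any center of homogeneity will do. By orthogonal invariance and compactness of the orthogonal groups, we may assume

$$
Ax_j/r_j=\sum_it_{j,i}E_i,\qquad t_{j,i}\ge0,
$$

where $E_i$ is diagonal with $i$ leading ones. We may also assume $t_{j,i}\to t_i\in[0,\infty]$.

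The function $g$ is additive on such combinations. With $\mathcal K=\partial g(0)$, we get

$$
g_j(W)=\max_{Y\in\mathcal K}\Big\{\langle Y,W\rangle-\sum_it_{j,i}\big(g(E_i)-\langle Y,E_i\rangle\big)\Big\}.
$$

Each penalty term is nonnegative, and all of them vanish at $Y=\operatorname{diag}(w_i)$. Let $\mathcal K_0\subset\mathcal K$ be the set where the terms with $t_i=\infty$ vanish. Then, up to a constant,

$$
g_\infty(W)=\max_{Y\in\mathcal K_0}\Big\langle Y,\ W+\sum_{t_i<\infty}t_iE_i\Big\rangle ,
$$

which is a translate of a positively homogeneous function. ∎

### 5.3 Simultaneously sparse and low-rank matrices

Validity is not preserved under sums. Let $A=I$ and $g(Z)=\|Z\|_*+\sum_{i,j}|Z_{ij}|$ on $2\times2$ matrices. For small $u>0$ put $r=u^2$ and

$$
z_0=\begin{pmatrix}1&u\\u&0\end{pmatrix},\qquad
w=\begin{pmatrix}1&u\\u&u^2\end{pmatrix},\qquad
Y=\frac1{\sqrt{1+4u^2}}\begin{pmatrix}1&2u\\2u&-1\end{pmatrix}.
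$$

Then $I+\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)\in\partial g(w)$ and $Y+\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)\in\partial g(z_0)$. Their average $\lambda$ lies in $\partial^rg(z_0)$.

Since $\|Z\|_*\ge\max\{\langle I,Z\rangle,\langle Y,Z\rangle\}$, we have

$$
g_\lambda(Z)\ge\tfrac12|\langle I-Y,Z\rangle|+|Z_{22}|,
$$

with equality when $Z$ is positive semidefinite with nonnegative entries. For $|Z-z_0|\le u$,

$$
\tfrac12\langle I-Y,Z\rangle=u^2-u(Z_{12}+Z_{21})+Z_{22}+O(u^3).
$$

It follows that $\mu(u/8)\ge(1-\sqrt2/8)u^2-O(u^3)$. The matrix $\left(\begin{smallmatrix}1&u/2\\u/2&u^2/4\end{smallmatrix}\right)$ shows that $\mu(u)\le u^2/2+O(u^3)$.

Hence $\mu(R)-\mu(2R)\ge r/15$ for some $R\in\{u/8,u/4,u/2\}$, and $g$ has a funnel. In Proposition 4.5 we get $R\asymp\sqrt\epsilon$ and $n\epsilon\asymp1$. The worst-case error in the mean is therefore not $o(\sqrt\epsilon)$ on a bounded time interval, although the model is valid for each of the two norms alone.

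## 6 Conclusion and discussion on future works

The stochastic differential inclusion proposed in [Li24] describes the fluctuations of G-sADMM along the whole trajectory whenever the regularizer has no funnel. For semialgebraic regularizers and invertible $A$, this condition is also necessary. Inside a funnel, the drift of the algorithm depends on more than $\epsilon\Sigma$.

Three questions remain open here.

* **The exponent.** The value of $\kappa$ from our proof is small and depends on the dimension. We do not determine the sharp exponent for the group lasso or the nuclear norm, and we do not prove the weak order one observed for the $\ell_1$ norm in [Li24].
* **The scope of the converse.** Theorem 3.2 is proved for the standard method and invertible $A$. For convex $g$ that is not semialgebraic, Proposition 4.5 does not cover funnels whose excess is spread thinly over unboundedly many scales.
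* **A corrected model.** It would be useful to construct a model that stays valid in a funnel. By Proposition 4.5, it must use more information than the mean loss and $\epsilon\Sigma$.
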